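# Short Proofs for the Stability of Causation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern showed that adding variables conservatively to a causal model can reverse a verdict about actual causation infinitely often, but that, under a normality assumption, a cause that has been lost cannot return. He also showed that added variables can remove any single-variable cause of an event $Y=y$ that the original Halpern–Pearl definition accepts and the updated definition rejects. This paper gives short, self-contained proofs of these results. The stability theorem follows from the uniqueness of solutions to structural equations, with no induction and no case analysis. The removal theorem, previously proved by adding a variable for each witness, needs only one binary variable. The same variable yields the infinite alternation.

## 1 Introduction

Under the Halpern–Pearl (HP) definition [Halpern and Pearl 2001; 2005], whether one event causes another depends on which variables the modeler includes. Halpern and Hitchcock [2010] asked whether the verdict can keep changing as variables are added. Halpern [2016a] studied this question for *conservative* extensions, which leave the relations among the old variables intact, and proved three theorems.

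- **Removal** (his Theorem 4.4). If $X=x$ causes $Y=y$ under the original definition but not under the updated one, then in some conservative extension it does so under neither.
- **Alternation** (his Theorem 6.1). Along a chain of conservative extensions, the verdict can change at every step.
- **Stability** (his Theorem 6.3). If it is abnormal for the new variables to violate their equations, then a non-cause can become a cause only if a proper part of it was already a cause.

The last is the main result, and I prove it in full generality. I also reprove the other two. The material reappears in [Halpern 2016b, Chapter 4]; my numbering and comparisons refer to the arXiv version of [Halpern 2016a]. I know of no proofs other than Halpern's.

Halpern's proof of stability has two stages. He first shows that a conservative extension preserves every causal formula in the old variables (his Lemma 4.3), by comparing dependencies in the two models and using induction on the causal order and on formulas. He then restricts a witness to the old variables and examines five ways in which it might fail. I keep the idea of restricting the witness, but work with whole solutions instead of formulas. If the new variables obey their equations in a solution of the larger model, then deleting them leaves a solution of the smaller one (Lemma 3.2). This fact takes a few lines to prove, and it replaces both the inductions and the cases. Nothing else is needed for stability.

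For removal, Halpern adds a variable that destroys one witness, proves that no new witnesses arise, and repeats. I borrow his device of a variable that overrides the equation for $Y$ when it takes the wrong value. The new point is that a single such variable can detect every relevant departure from the actual world. The iteration and the lemma that supports it then disappear, and the theorem becomes stronger.

Some other ingredients also have precedents. Setting variables to values that they already have changes nothing; this is the composition property of Galles and Pearl [1998]. Lemma 3.2 is akin to the fact that marginalizing a structural model preserves its behavior under interventions [Rubenstein et al. 2017; Bongers et al. 2021]. Beckers [2021] compares conservative extension with other relations between models, relying on Halpern's Lemma 4.3. None of these results is assumed below.

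Section 2 gives the definitions. Section 3 proves the lemma and the removal theorem, and Section 4 proves alternation and stability. Section 5 concludes.

## 2 Review

The definitions are the standard ones, written in terms of partial assignments.

### 2.1 Causal models

A *causal model* $M$ has a set of exogenous variables and a finite set $\mathcal V$ of endogenous variables. Each $V\in\mathcal V$ has a finite range and an *equation* $F_V$, which gives its value as a function of the other variables. Models are *recursive*: there is a total order $\prec$ on $\mathcal V$ such that $F_V$ depends only on the exogenous variables and the variables before $V$. A *context* $\vec u$ assigns values to the exogenous variables. I usually leave it out of the notation.

A *world* $s$ assigns values to all the variables in $\mathcal V$. Say that $V$ *obeys its equation* in $s$ if $s(V)=F_V(s)$. An *intervention* $I$ assigns values to some of the variables in $\mathcal V$. I treat assignments as sets of pairs $V\gets v$, and write $I|_{\mathcal W}$ for the restriction of $I$ to the variables in $\mathcal W$. Solving the equations in the order $\prec$ gives the result $s_I$ of an intervention $I$. Thus:

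> **(U)** $s_I$ is the unique world that extends $I$ and in which every variable not set by $I$ obeys its equation.

The *actual world* is $a=s_\emptyset$. By (U), $s_I=a$ whenever $I\subseteq a$.

Throughout, $\varphi$ is a Boolean combination of events $V=v$. The usual notation $(M,\vec u)\models[I]\varphi$ means that $s_I\models\varphi$. For a second model $M'$, I write $\mathcal V'$, $s'_I$, and $a'$.

### 2.2 The definitions of causality

Identify a conjunction $\vec X=\vec x$ with the assignment $c$ that gives $\vec X$ the values $\vec x$.

**Definition 2.1.** The conjunction $c$ is a *cause* of $\varphi$ in $(M,\vec u)$ if the following hold.

- **AC1.** $c\subseteq a$ and $a\models\varphi$.
- **AC2.** There are an assignment $c'$ to the variables of $c$ and an assignment $w$ to some of the other endogenous variables such that
  - **(a)** $s_{c'\cup w}\models\neg\varphi$;
  - **(b)** $s_{c\cup w'\cup z}\models\varphi$ for every $w'\subseteq w$ and every $z\subseteq a$ that sets no variable set by $w$.
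- **AC3.** No proper subset of $c$ satisfies AC1 and AC2.

The pair $(c',w)$ is a *witness*, and $s_{c'\cup w}$ is its *witness world*. Following Eiter and Lukasiewicz [2002], call $c$ a *weak cause* if it satisfies AC1 and AC2. The causes are then the minimal weak causes. For $c=\emptyset$, (a) and (b) contradict each other, so AC3 is automatic for a single conjunct.

Definition 2.1 is the updated definition of [Halpern and Pearl 2005]. The original definition [Halpern and Pearl 2001] uses **AC2(b′)**, which requires (b) only for $w'=w$.

A single conjunct $X=x$ is a *modified cause* of $\varphi$ [Halpern 2015] if AC1 holds and AC2(a) holds with some $w\subseteq a$. In that case every intervention in AC2(b) is contained in $a$, so AC2(b) holds too. Hence, for single conjuncts,

$$\text{modified cause}\ \Longrightarrow\ \text{cause using AC2(b)}\ \Longrightarrow\ \text{cause using AC2(b}'\text{)}.\tag{1}$$

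Finally, an *extended* causal model also carries a preorder $\succeq$ on worlds, read "is at least as normal as" [Halpern and Hitchcock 2015]. Causes and weak causes in an extended model are defined by replacing AC2(a) with

- **AC2(a⁺).** $s_{c'\cup w}\models\neg\varphi$ and $s_{c'\cup w}\succeq a$.

## 3 How many variables does it take to avoid AC2(b)?

### 3.1 Conservative extensions

Let $M$ and $M'$ have the same exogenous variables, with $\mathcal V\subseteq\mathcal V'$ and with the same ranges for the variables that they share. Call the variables in $\mathcal V$ *old* and those in $\mathcal V'-\mathcal V$ *new*.

**Definition 3.1** [Halpern 2016a]. $M'$ is a *conservative extension* of $M$ if $s'_J(V)=s_J(V)$ for every context, every old variable $V$, and every assignment $J$ to all of $\mathcal V-\{V\}$.

**Lemma 3.2.** *Let $M'$ be a conservative extension of $M$, let $I$ be an intervention in $M'$, and put $t=s'_I$ and $I_0=I|_{\mathcal V}$. If every new variable obeys its equation in $t$, then*

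$$t=s'_{I_0}\qquad\text{and}\qquad t|_{\mathcal V}=s_{I_0}.$$

**Proof.** Every variable not set by $I_0$ obeys its equation in $t$, so $t=s'_{I_0}$ by (U).

Let $V$ be an old variable not set by $I_0$, and put $J=t|_{\mathcal V-\{V\}}$. The variables not set by $J$ are $V$ and the new ones. They all obey their equations in $t$, so $t=s'_J$ by (U). Since the extension is conservative,

$$t(V)=s'_J(V)=s_J(V)=F_V(t|_{\mathcal V}).$$

Thus $t|_{\mathcal V}$ extends $I_0$ and satisfies the equation in $M$ of every variable not set by $I_0$. By (U), it is $s_{I_0}$. ∎

The hypothesis holds automatically if $I$ sets no new variable. So

$$s'_I|_{\mathcal V}=s_I\quad\text{whenever $I$ sets only old variables.}\tag{2}$$

In particular, $a'|_{\mathcal V}=a$.

### 3.2 One variable suffices

By (1), the hypothesis of the next theorem holds whenever $X=x$ is a cause using AC2(b′) but not using AC2(b). The theorem therefore contains Halpern's Theorem 4.4.

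**Theorem 3.3.** *Suppose that $X=x$ is a cause of $Y=y$ in $(M,\vec u)$ using AC2(b′), but is not a modified cause. Then $M$ has a conservative extension $M'$, with a single new binary variable, such that $X=x$ is not a cause of $Y=y$ in $(M',\vec u)$ using either AC2(b′) or AC2(b).*

**Proof.** A witness in $M$ gives two interventions that differ only at $X$ and produce different values of $Y$. So $Y$ has a value $y'\ne y$, and $X$ does not come after $Y$. Also $X$ and $Y$ are distinct, since otherwise setting $X$ to $y'$ would show that $X=x$ is a modified cause. Hence $X$ lies in the set $P$ of variables before $Y$.

With $a$ the actual world of $(M,\vec u)$, define

$$\delta(s)=\begin{cases}1&\text{if }s(X)=x\text{ and }s|_P\ne a|_P,\\0&\text{otherwise.}\end{cases}$$

Form $M'$ by inserting a binary variable $N$ just before $Y$. In every context, the equations for $N$ and $Y$ are

$$N=\delta,\qquad\qquad Y=\begin{cases}F_Y&\text{if }N=\delta,\\ y&\text{if }N=1\text{ and }\delta=0,\\ y'&\text{if }N=0\text{ and }\delta=1,\end{cases}$$

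and the other equations are unchanged. Since $\delta$ depends only on $P$, the model is recursive. Unless $N$ is set by an intervention, $N=\delta$ and the equation for $Y$ reduces to the old one. So the extension is conservative. The actual value of $N$ is $\delta(a)=0$.

Put $c=\{X\gets x\}$, and suppose that $(c',w)$ satisfies AC2(a) and AC2(b′) in $(M',\vec u)$. The interventions $c'\cup w$ and $c\cup w$ give $Y$ different values, so $c'\neq c$ and $w$ does not set $Y$.

In the witness world $t=s'_{c'\cup w}$ we have $X\ne x$, so $\delta=0$. Since $Y\ne y$ there, the equation for $Y$ forces $t(N)=0$.

Thus $w$ either sets $N$ to its actual value $0$ or does not set $N$. In both cases AC2(b′) applies to $c\cup w\cup\{N\gets0\}$. In the resulting world $N=0$ and $Y=y$, which forces $\delta=0$. Since $X=x$ in that world, all the variables in $P$ have their actual values. Therefore $w|_P\subseteq a$.

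Now $N$ obeys its equation in $t$, so by Lemma 3.2 the intervention $c'\cup w|_{\mathcal V}$ gives $Y\ne y$ in $M$. Variables after $Y$ cannot affect $Y$, so $c'\cup w|_P$ also gives $Y\neq y$. This makes $X=x$ a modified cause in $(M,\vec u)$, a contradiction. So $X=x$ is not a cause in $(M',\vec u)$ using AC2(b′), nor, by (1), using AC2(b). ∎

### 3.3 Discussion

In the example of Hopkins and Pearl [2003] that prompted AC2(b), the equation is $D=(A\wedge B)\vee C$, and the actual values are $A=C=1$ and $B=0$. The contingency $B=1$, $C=0$ makes $A=1$ a cause of $D=1$ using AC2(b′). The construction adds $N=A\wedge(B\vee\neg C)$. Holding $N$ at its actual value $0$ in that contingency gives $D=0$ even when $A=1$, so the witness fails.

Halpern points out that his construction may need a variable for each witnessing contingency, and that he has no nontrivial bound on their number. Theorem 3.3 makes such a bound unnecessary. One variable is optimal, since a conservative extension with no new variables has the same equations as $M$.

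## 4 When is non-causality stable?

Without normality, the verdict need never settle. Halpern shows this by defining and checking an explicit sequence of models. Here I use his way of creating a cause, and let Theorem 3.3 remove it again. The resulting models differ from his, but they can start from the same one, in which two binary variables both copy an exogenous variable.

**Theorem 4.1.** *Suppose that $X=x$ and $Y=y$ hold in $(M_0,\vec u)$, that $X\prec Y$, that both variables have at least two values, and that $X=x$ is not a cause of $Y=y$. Then there are models $M_1,M_2,\ldots$, each a conservative extension of its predecessor by one binary variable, such that $X=x$ is a cause of $Y=y$ in $(M_n,\vec u)$ exactly when $n$ is odd.*

**Proof.** It suffices to construct $M_1$ and $M_2$ so that $M_2$ again satisfies the hypotheses. Choose $x'\ne x$ and $y'\ne y$. Form $M_1$ by adding a binary variable $R$, first in the order, with equation $R=0$. Let $Y$ be $y'$ if $R=1$ and $X\ne x$, and let it follow its old equation otherwise. This extension is conservative, since $R=0$ unless $R$ is set.

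The pair $(\{X\gets x'\},\{R\gets1\})$ satisfies AC2(a). Each intervention in AC2(b) sets $X$ to $x$, which makes $R$ irrelevant, and sets old variables only to their actual values. It therefore gives $Y=y$. So $X=x$ is a cause in $M_1$.

It is not a modified cause in $M_1$. Indeed, if $w$ consists of actual values, then $R=0$ in the witness world, so Lemma 3.2 would make $X=x$ a modified cause, and hence a cause, in $M_0$. Theorem 3.3 now supplies $M_2$. Both steps preserve the order, ranges, and actual values of the old variables. ∎

To rule out alternation, Halpern adds two conditions on normality.

**Definition 4.2** [Halpern 2016a]. An extended model $M'$ is a *conservative extension* of an extended model $M$ if Definition 3.1 holds and, for every context and every intervention $I$ that sets only old variables,

$$s_I\succeq a\quad\text{iff}\quad s'_I\succeq' a'.\tag{CE}$$

The setting $(M',\vec u)$ *respects the equations* for a variable $V$ if $V$ obeys its equation in every world $t$ with $t\succeq' a'$.

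From here on, causes and weak causes are defined using AC2(a⁺) and AC2(b). The second assertion of the following theorem is Halpern's Theorem 6.3.

**Theorem 4.3 (Stability).** *Let the extended model $M'$ be a conservative extension of $M$, and suppose that $(M',\vec u)$ respects the equations for all new variables. Let $c$ and $\varphi$ mention only old variables. If $c$ is a weak cause of $\varphi$ in $(M',\vec u)$, then it is a weak cause of $\varphi$ in $(M,\vec u)$.*

*Consequently, if $c$ is not a cause of $\varphi$ in $(M,\vec u)$, then either it is not a cause of $\varphi$ in $(M',\vec u)$, or some proper subset of $c$ is a cause of $\varphi$ in $(M,\vec u)$.*

**Proof.** AC1 carries over to $M$ because $a'|_{\mathcal V}=a$. Let $(c',w)$ be a witness in $M'$, with witness world $t$, and put $w_0=w|_{\mathcal V}$. I show that $(c',w_0)$ is a witness in $M$.

Since $t\succeq' a'$, every new variable obeys its equation in $t$. By Lemma 3.2,

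$$t=s'_{c'\cup w_0}\qquad\text{and}\qquad t|_{\mathcal V}=s_{c'\cup w_0}.$$

The first equality and (CE) give $s_{c'\cup w_0}\succeq a$. The second gives $s_{c'\cup w_0}\models\neg\varphi$. This is AC2(a⁺).

Each intervention that AC2(b) requires for $w_0$ in $M$ is also one that it requires for $w$ in $M'$. It therefore makes $\varphi$ true in $M'$, and so in $M$, by (2). This proves the first assertion.

For the second, suppose that $c$ is a cause in $M'$ but not in $M$. Then $c$ is a weak cause in $M$ that is not minimal, so it properly contains a minimal one. ∎

Halpern's Corollaries 6.4 and 6.5 follow at once.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, if $X=x$ is not a cause of $\varphi$ in $(M,\vec u)$, then it is not a cause of $\varphi$ in $(M',\vec u)$.*

**Proof.** A single conjunct is a cause iff it is a weak cause. ∎

**Corollary 4.5.** *Suppose that each consecutive pair in $M_1,\ldots,M_k$ satisfies the hypotheses of Theorem 4.3. If $c$ is a cause of $\varphi$ in $(M_1,\vec u)$ and in $(M_k,\vec u)$, then it is a cause of $\varphi$ in every $(M_i,\vec u)$.*

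**Proof.** By Theorem 4.3, $c$ is a weak cause in $M_i$, because it is one in $M_k$. No proper subset of $c$ is a weak cause in $M_i$, because it would then be one in $M_1$. ∎

## 5 Conclusions

The stability theorem says that the set of weak causes in the old variables can only shrink. Normality forces the new variables to obey their equations in a witness world, and variables that obey their equations can be deleted. The proof uses recursiveness only through (U), so it applies to any models in which every intervention has a unique solution.

Without normality, one binary variable is enough to create a cause, and one more is enough to remove it. These variables are chosen for their formal effect, and they may change verdicts about other events. As Halpern observes of his own construction, the existence of an extension does not show that a modeler would find it natural.

## References

Beckers, S. (2021). Equivalent causal models. In *Proc. AAAI 2021*. arXiv:2012.05603.

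Bongers, S., P. Forré, J. Peters, and J. M. Mooij (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5). arXiv:1611.06221.

Eiter, T. and T. Lukasiewicz (2002). Complexity results for structure-based causality. *Artificial Intelligence* 142(1).

Galles, D. and J. Pearl (1998). An axiomatic characterization of causal counterfactuals. *Foundations of Science* 3(1).

Halpern, J. Y. (2015). A modification of the Halpern–Pearl definition of causality. In *Proc. IJCAI 2015*. arXiv:1505.00162.

Halpern, J. Y. (2016a). Appropriate causal models and the stability of causation. *Review of Symbolic Logic* 9(1). arXiv:1412.3518.

Halpern, J. Y. (2016b). *Actual Causality*. MIT Press.

Halpern, J. Y. and C. Hitchcock (2010). Actual causation and the art of modeling. In *Heuristics, Probability and Causality: A Tribute to Judea Pearl*. College Publications. arXiv:1106.2652.

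Halpern, J. Y. and C. Hitchcock (2015). Graded causation and defaults. *British Journal for the Philosophy of Science* 66(2). arXiv:1309.1226.

Halpern, J. Y. and J. Pearl (2001). Causes and explanations: A structural-model approach. Part I: Causes. In *Proc. UAI 2001*. arXiv:1301.2275.

Halpern, J. Y. and J. Pearl (2005). Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science* 56(4). arXiv:cs/0011012.

Hopkins, M. and J. Pearl (2003). Clarifying the usage of structural models for commonsense causal reasoning. In *Proc. AAAI Spring Symposium on Logical Formalizations of Commonsense Reasoning*.

Rubenstein, P. K., S. Weichwald, S. Bongers, J. M. Mooij, D. Janzing, M. Grosse-Wentrup, and B. Schölkopf (2017). Causal consistency of structural equation models. In *Proc. UAI 2017*. arXiv:1707.00819.
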